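# Redundancy-Free Componentwise Automata Learning with Optimal Query Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *componentwise automata learning*, a network of $k$ black-box Moore machines is inferred from output queries to single components and equivalence queries to the whole system. Fujinami et al. bound the cost by $O(\ell n^2+nk\log m)$ output queries and $O(n)$ equivalence queries, for $n$ component states in total, $\ell$ letters, and counterexamples of length $m$. We prove bounds that count only the *live* states, those that some run of the system visits. Let component $c$ have $\nu_c$ live states, and let $\nu=\sum_c\nu_c$. For every $d\ge1$, our algorithm needs $O(\ell^{3d-2}\sum_c\nu_c^2+k\nu/d)$ output queries and at most $1+(\nu-k)/d$ equivalence queries. This is an improvement even when all states are live. For components with $s$ states each, it gives $O(\ell ks^2+k^2s/\Lambda)$ output queries and $O(ks/\Lambda)$ equivalence queries, where $\Lambda=\max\{1,\log_\ell(k/s)\}$. We prove matching lower bounds, valid for randomized learners, when $\ell\ge4$ and both $s/\Lambda$ and $\ell\Lambda$ exceed absolute constants.

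**Keywords:** automata learning · compositional automata learning · query complexity · Moore machine

## 1 Introduction

**Automata Learning** An active learner reconstructs an unknown machine from two kinds of queries [2].

- An *output query* (OQ) returns the machine's response to a chosen word.
- An *equivalence query* (EQ) either accepts a hypothesis or refutes it by a counterexample.

For $n$ states, $\ell$ letters and counterexamples of length at most $m$, the standard bound is $O(\ell n^2+n\log m)$ OQs and $O(n)$ EQs [18].

**Componentwise Automata Learning** Fujinami et al. [8] study a system integrator who wires $k$ black-box components into a known synchronous network. Their algorithm CCwL\* sends OQs to components and EQs to the assembled system. It needs $O(\ell n^2+nk\log m)$ OQs and $O(n)$ EQs, where $n$ is the total number of component states.

**Motivation: Paying Only for What the System Uses** Off-the-shelf components offer functions that a particular system never invokes. CCwL\* tries to skip them by *context analysis*, a reachability analysis of the current hypothesis. Its bound nevertheless counts every state. The dependence on unused states is real, because a wrong hypothesis predicts a wrong context.

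**Example 1.1 (a misleading context).** The machine $M_1$ has three states, ignores its input, and emits $a,a,b,b,b,\dots$. It feeds a counter $M_2$ that outputs its state in $\{0,\dots,N\}$, increments on $a$ (up to $N$), and stays put on $b$. The system visits six component states in all.

The first hypothesis of CCwL\* merges the first two states of $M_1$, so it emits $a$ forever. Even with its finest context analysis, CCwL\* therefore learns all $N+1$ states of $M_2$ before its first EQ. Our algorithm makes $O(1)$ queries here.

**Contribution: Learning from Live Words** We call a word, state or transition of a component *live* if it occurs in a run of the real system. Our algorithm LCw (*live componentwise learning*) creates a state only from a word known to be live. Beyond this invariant, it uses two devices.

- A *lookahead hypothesis* makes each counterexample yield $d$ new live states. This works although the learner cannot tell which of the states it sees ahead are live.
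- A *voting* procedure analyzes counterexamples at a cost independent of their length.

**Contributions** We obtain the following results; see Table 1.

- Query bounds that depend neither on the unused parts of the components nor on $m$ (Thm. 4.5).
- A reduction of both OQs and EQs that needs no redundancy (Cor. 4.6). For fixed $\ell$ and components of equal size at most $\sqrt k$, we get $O(nk/\log k)$ OQs and $O(n/\log k)$ EQs.
- Matching lower bounds (Thm. 5.3).
- A proof that the live size cannot be replaced by the size of a smallest equivalent network (Prop. 5.4).

A more careful count for CCwL\* would already replace $n^2$ by a sum of squares and $nk\log m$ by $n(k+\log m)$. We do not claim these two changes as contributions.

*Table 1: query complexities. Component $c$ has $\nu_c$ live states and $\tau_c$ live transitions, with totals $\nu$ and $\tau$. CA stands for context analysis. The variants marked † can run in polynomial time with $O(\nu\log m)$ further OQs.*

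| algorithm | component-level OQs | system-level EQs |
|---|---|---|
| CCwL\*, sound CA [8] | $O(\ell n^2+nk\log m)$ | $O(n)$ |
| CCwL\*, unsound CA [8] | $O(\ell n^2+nk\log m+\ell nk)$ | $O(\ell n)$ |
| LCw, lookahead $1$ † | $O(\ell\sum_c\nu_c^2+k\nu)$ | $1+\nu-k$ |
| LCw, lookahead $d$ | $O(\ell^{3d-2}\sum_c\nu_c^2+k\nu/d)$ | $1+(\nu-k)/d$ |
| LCw, sparse, full CA | $O(\sum_c\tau_c\nu_c+k\tau)$ | $1+\nu-k$ |
| LCw, sparse, no CA † | $O(\sum_c\tau_c\nu_c+k\tau)$ | $1+\nu-k+\tau$ |

**Related Work** The closest work is [8], and we know of no later improvement of its bound. Other compositional learners, such as [7,10,14], reach the components only through system-level queries.

Restricted inputs also arise in gray-box learning [1,5] and error-aware learning [13]. There the restriction is given in advance or is signalled by error outputs. Here it is imposed by other black boxes, possibly through feedback. Learners for minimal separating automata [15] look for the smallest machine that is correct on the relevant words. That goal is closer to the parameter of Prop. 5.4 than to the live size.

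We build on several ideas for single machines.

- Classification trees whose leaves are prefixes of counterexamples are due to Kearns and Vazirani [11].
- Lem. 3.1 adapts the binary search of Rivest and Schapire [18].
- Trading EQs for exhaustive short tests goes back to Balcázar et al. [4] and Bshouty et al. [6]. In their setting every state found by a test counts as progress, which fails in ours.
- Lem. 4.3 uses Moore's stabilization argument [17].
- Voting is a form of halving [16], with a logarithmic saving of the kind found in [9].
- The tree gadget of §5 follows the single-machine lower bounds of [3,4,12].

**Notations** We write $\varepsilon$ for the empty word and $w_{[0,i)}$ for the prefix of $w$ of length $i$. The set of words of length at most $j$ over $I$ is $I^{\le j}$. All constants hidden in $O$ and $\Omega$ are absolute.

## 2 Problem Formalization by Networks and Their Live Parts

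### 2.1 Moore Machine Networks

We use the model of [8].

**Definition 2.1 (Moore machine).** A *Moore machine* (MM) $M=(Q,q_0,I,O,\delta,\lambda)$ has finite sets of states, inputs and outputs, an initial state $q_0$, a partial transition function $\delta$, and an output function $\lambda\colon Q\to O$. We put $f_M(u)=\lambda(\delta(q_0,u))$, and $f_M(u)=\bot$ if $M$ has no run on $u$. Two MMs are *equivalent* if these functions coincide. An OQ on $u$ reveals $f_M$ on all prefixes of $u$.

**Definition 2.2 (Moore machine network).** A *Moore machine network* (MMN) is a directed graph with input nodes, output nodes and $k$ component nodes. Each edge carries an alphabet. Each component $c$ carries an MM $M_c$, whose input and output alphabets are the products over its incoming and outgoing edges, respectively.

In one tick, the environment writes letters on the edges leaving input nodes, and each component writes its current output. Then all components move simultaneously on the letters they see. The network *gets stuck* if one of these moves is undefined. Observing the edges into output nodes makes the network itself an MM.

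We write $f_c$ for $f_{M_c}$, $I_c$ for the input alphabet of $M_c$, and $n_c$ for its number of states. We put $\ell_c=\max\{2,|I_c|\}$.

The target network is assumed never to get stuck, as the observation tables of [8] also presuppose. Its components may be partial, and hypotheses may get stuck.

### 2.2 Live Parts

**Definition 2.3 (liveness).** For a system-level input word $w$, let $w^c$ be the word that $c$ reads when the target runs on $w$. Words of the form $w^c$ are *live* for $c$, and so are the states and transitions on their runs. We denote the numbers of live states and transitions of $c$ by $\nu_c$ and $\tau_c$, and their sums by $\nu$ and $\tau$.

Prefixes of live words are live, and every live word has a live extension. Hence $\nu_c\le\tau_c\le\ell_c\nu_c$.

## 3 A Tree-Based Learner for Live Words

In this section we fix a component $c$ and write $f=f_c$.

**Trees** The learner keeps a binary tree whose inner nodes are *tests* $(e,o)$. A word $u$ passes to the yes-child if $f(ue)=o$, and to the no-child otherwise. The leaves are labeled by live words, which form a set $S\ni\varepsilon$. We write $[u]$ for the label of the leaf that $u$ reaches, and we maintain $[g]=g$ for $g\in S$. Initially the tree is the single leaf $\varepsilon$.

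Three facts follow.

- Since $[u]$ depends only on the state reached by $u$, we have $|S|\le\nu_c$.
- If $[u]\ne[u']$, the test at the lowest common ancestor of these leaves gives a suffix $e$ with $f(ue)\ne f(u'e)$.
- To *classify* $u$ is to determine $[u]$ and $f(u)$. As answers are stored, keeping one word classified for the whole run costs at most $\nu_c$ OQs.

**Splits** Suppose that $u,u'$ are live, $[u]=[u']=g$, and $f(ue)\ne f(u'e)$. One of the two words, say $u$, has $f(ue)\ne f(ge)$. A *split* replaces the leaf $g$ by the test $(e,f(ge))$, with yes-child $g$ and no-child $u$. This is the only way in which the tree changes, so there are at most $\nu_c-1$ splits.

**Samples** The learner also keeps a set $R$ of *samples*, initially empty. These are live words $ua$, with $a$ a letter, whose pairs $([u],a)$ are distinct. Splits preserve this property. Distinct samples end in distinct live transitions, so $|R|\le\tau_c$.

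The *sample machine* $G$ has state set $S$, initial state $\varepsilon$, and output $f(g)$ at $g$. It has a transition $[u]\xrightarrow{a}[ua]$ for each sample $ua$. We write $G(u)$ for the state it reaches on $u$, if there is one.

The purpose of samples is that an inconsistency in $G$ yields a *live* state, even if it was observed on a word that is not live.

**Lemma 3.1 (repair).** *Let $x$ label a path of $G$ from $g$ to $g'$, and let $f(gxe)\ne f(g'e)$. Then a split can be performed with $O(1+\log|x|)$ OQs.*

*Proof.* Let $x=a_1\cdots a_j$, let the path be $g=g_0,\dots,g_j=g'$, and let $u_ia_i$ be the sample of its $i$-th transition. Consider the $2j+1$ words
$$g_0a_1\cdots a_je,\quad u_1a_1\cdots a_je,\quad g_1a_2\cdots a_je,\quad u_2a_2\cdots a_je,\quad\dots,\quad u_ja_je,\quad g_je.$$
The first and the last have different $f$-values, so binary search finds two neighbors with different values. Any two neighbors consist of a common suffix preceded by $g_{i-1}$ and $u_i$, or by $u_ia_i$ and $g_i$. In both cases the two prefixes are live and reach the same leaf. ∎

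The procedure Locate takes a live word $u$ on which $G$ has a run and for which $[u]\ne G(u)$. It performs one split. Its *binary-search* version applies Lem. 3.1 with $g=\varepsilon$ and $x=u$. Its *voting* version is given in Appendix A.1, where we prove the following.

**Lemma 3.2 (voting).** *All calls of the voting version of Locate together cost $O(\tau_c\nu_c)$ OQs, whatever the lengths of their arguments.*

```
Algorithm 1: Trace(v), for a live word v
1  loop
2     u ← the longest prefix of v on which G has a run
3     if [u] ≠ G(u) then Locate(u) and return
4     if u = v then
5        if f(v) ≠ f(G(v)) then split, using v, G(v) and the suffix ε
6        return
7     add ua to R, where a is the letter following u in v
```

**Theorem 3.3 (OQ complexity of Trace).** *A call of Trace$(v)$ performs at most one split. If it performs none, then afterwards $G$ has a run on $v$ and $f(G(v))=f(v)$.*

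*Any $O(\tau_c)$ calls, interleaved with other splits, cost $O(\tau_c\nu_c)$ OQs with voting. With binary search they cost $O(\tau_c\nu_c+\nu_c\log m)$ OQs if all arguments have length at most $m$.*

*Proof.* In Line 7 we have $[u]=G(u)$, and this state has no $a$-transition. So $ua$ is an admissible sample, and adding it extends the run of $G$ along $v$. This proves termination and the first two claims.

Each iteration adds a sample or ends a call, so there are $O(\tau_c)$ iterations. Each classifies at most two new words. Outside Locate the cost is therefore $O(\tau_c\nu_c)$. Locate is called fewer than $\nu_c$ times, and Lems. 3.1 and 3.2 bound its cost. ∎

## 4 Our Live Componentwise Learning Algorithm

**Problem** We allow exactly the oracles that CCwL\* uses.

**Problem 4.1 (componentwise learning).**
*Input:* the graph and edge alphabets of a target MMN, an OQ oracle for each component, and an EQ oracle for the system.
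*Output:* an MM equivalent to the target.

**The Baseline** The first two rows of Table 1 are [8, Thm. 4.2]. That theorem describes $\ell$ as the size of the system-level input alphabet. It has to be read as a bound on the component input alphabets (Appendix A.2), and we use it in that sense throughout.

**Our Algorithm LCw** Alg. 2 keeps a tree and a sample set for each component. It has two modes.

- The *lookahead mode* has an integer parameter $d\ge1$ and performs no context analysis.
- The *sparse mode* uses the sample machines as hypotheses and suits large alphabets. Its context analysis is a breadth-first search of the hypothesis network for an input on which it gets stuck. The search may be full, depth-bounded, or omitted.

```
Algorithm 2: our algorithm LCw
1  loop
2     for each c: H_c ← the lookahead hypothesis of c   (lookahead mode)
                  H_c ← the sample machine of c         (sparse mode)
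3     H ← the network of the machines H_c
4     if sparse mode and context analysis finds an input on which H gets stuck
5        then w ← that input
6     else if EQ(H) accepts then return H
7     else w ← the counterexample
8     (c, v) ← Blame(H, w)
9     in component c: Refine(v)   (lookahead mode)
                      Trace(v)    (sparse mode)
```

**On Blame** Live words are obtained by checking the hypothesis's own prediction of the internal traffic. Feedback loops need no special treatment.

**Lemma 4.2 (blame).** *Suppose that on $w$ the hypothesis $H$ gets stuck or gives a wrong output. Then $k$ OQs find a component $c$ and a live word $v$ with $|v|\le|w|$ and $f_{H_c}(v)\ne f_c(v)$. If $H$ does not get stuck on $w$, then $H_c$ has a run on $v$.*

*Proof.* Simulate $H$ on $w$, stopping after the first tick at which a move is undefined, if there is one. Let $v_c$ be the word offered to $H_c$. Ask one OQ on each $v_c$.

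Suppose that, for every $c$, the functions $f_{H_c}$ and $f_c$ agree on all prefixes of $v_c$ shorter than $i$. By induction on the ticks, $H$ and the target then write the same letters on all edges during the first $i$ ticks. So the prefixes of length $i$ of the words $v_c$ are those read in the target, and they are live.

If there were no disagreement at all, $H$ would follow the target's run, without getting stuck and with the same outputs. Hence there is a disagreement. A shortest one, taken over all components, is live. ∎

**On the Lookahead Hypothesis** Fix a component with its current tree and leaf set $S$, and put $f=f_c$ and $r=d-1$. Define
$$u\approx_j u'\quad\iff\quad [ux]=[u'x]\ \text{ and }\ f(ux)=f(u'x)\ \text{ for all }x\in I_c^{\le j}.$$
A *shadow* of $v=a_1\cdots a_t$ is a sequence $p_0,\dots,p_t$ of words in $S\cdot I_c^{\le r}$ such that

- $p_0=\varepsilon$, and $p_{i-1}a_i\approx_{2r}p_i$ for all $i$;
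- at most $r$ distinct words among the $p_i$ lie outside $S$.

A shadow explains $v$ with at most $r$ tentative extra states. These need not be live, so we do not add them to the tree. The next lemma shows that we need not choose between explanations either.

**Lemma 4.3 (shadows agree).** *If $(p_i)$ and $(p'_i)$ are shadows of the same word, then $f(p_i)=f(p'_i)$ for all $i$.*

*Proof.* Let $X$ consist of $S$ and the members of both shadows, so that $|X|\le|S|+2r$. The relations $\approx_0,\approx_1,\dots$ become successively finer, and $\approx_0$ already has at least $|S|$ classes on $X$. Hence $\approx_j$ and $\approx_{j+1}$ coincide on $X$ for some $j\le2r$.

We show $p_i\approx_jp'_i$ by induction, the case $i=0$ being trivial. If $p_{i-1}\approx_jp'_{i-1}$, then $p_{i-1}\approx_{j+1}p'_{i-1}$. Since $j\le 2r$, it follows that
$$p_i\approx_jp_{i-1}a_i\approx_jp'_{i-1}a_i\approx_jp'_i.\qquad∎$$

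The *lookahead hypothesis* $H_c$ is defined by $f_{H_c}(v)=f(p_t)$ for any shadow of $v$, and $f_{H_c}(v)=\bot$ if $v$ has no shadow.

This function is computed by an MM. Shadows are the runs of a finite nondeterministic automaton that remembers the current word and the words outside $S$ used so far. We determinize it and delete the states with value $\bot$. The deletion is harmless, since the value $\bot$ persists under extensions. For $d=1$ a shadow must satisfy $p_i=[p_{i-1}a_i]$, so $H_c$ has at most $|S|$ states.

To build $H_c$ it suffices to classify the words of $S\cdot I_c^{\le3r+1}$. Whenever $pa\not\approx_{2r}p'$ for $p,p'\in S\cdot I_c^{\le r}$, the stored answers supply a suffix $e$ with $f(pae)\ne f(p'e)$.

**On Refine** The procedure Refine is described in the following proof.

**Lemma 4.4 ($d$ live states per counterexample).** *Let $H_c$ be the lookahead hypothesis, and let $v$ be live with $f_{H_c}(v)\ne f(v)$. Then $d$ splits can be performed. Each takes one call of Trace and $O(1+\log d)$ further OQs.*

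*Proof.* Throughout, $S$, $\approx_j$ and "shadow" refer to the tree from which $H_c$ was built. Suppose that fewer than $d$ splits have been made since then. The current sample machine $G$ then has at most $r$ states outside $S$. We show how to make one more split.

Call Trace$(v)$. If it splits, we are done. Otherwise $G$ has a run $g_0,\dots,g_t$ on $v=a_1\cdots a_t$ with $f(g_t)=f(v)$.

For each state $g$ on this run, choose a shortest path of $G$ from the set $S$ to $g$. If it starts at $g'$ and has label $x$, put $\rho(g)=g'x$. The states after the first on such a path are distinct and lie outside $S$, so $|x|\le r$. Moreover $\rho(g)=g$ for $g\in S$. Thus the sequence $\rho(g_0),\dots,\rho(g_t)$ starts with $\varepsilon$, lies in $S\cdot I_c^{\le r}$, and has at most $r$ distinct members outside $S$.

If it were a shadow and $f(\rho(g_t))=f(g_t)$, we would have $f_{H_c}(v)=f(v)$. So one of two cases occurs.

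1. $f(\rho(g_t))\ne f(g_t)$. Then Lem. 3.1 applies to the path chosen for $g_t$, with $e=\varepsilon$.
2. $\rho(g_{i-1})a_i\not\approx_{2r}\rho(g_i)$ for some $i$. Take $e$ with $f(\rho(g_{i-1})a_ie)\ne f(\rho(g_i)e)$. One of these values differs from $f(g_ie)$. Each of the words $\rho(g_{i-1})a_i$ and $\rho(g_i)$ is a state of $G$ followed by the label of a path from it to $g_i$. So Lem. 3.1 applies again.

In both cases the path has length at most $d$. ∎

**Query Complexities** We can now prove the main result.

**Theorem 4.5 (OQ and EQ complexities of LCw).** *LCw with voting solves Problem 4.1 deterministically, without knowing any of $n_c$, $\nu_c$, $\tau_c$ and $m$.*

1. *In lookahead mode it makes at most $1+(\nu-k)/d$ EQs and*
$$O\Bigl(\sum_c\ell_c^{\,3d-2}\nu_c^2+\frac{k\nu}{d}\Bigr)\ \text{ OQs.}$$
2. *In sparse mode it makes $O(\sum_c\tau_c\nu_c+k\tau)$ OQs. It makes at most $1+\nu-k$ EQs with full context analysis, and at most $1+\nu-k+\tau$ otherwise.*
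3. *For $d=1$, and for sparse mode without context analysis, binary search can replace voting. This adds $O(\nu\log m)$ OQs and makes the running time polynomial in $\nu$, $m$, $\sum_c\ell_c$ and the size of the input.*

*For $d=1$ and in sparse mode, component $c$ of every hypothesis has at most $\nu_c$ states.*

*Proof.* LCw returns only an accepted hypothesis. There are at most $\sum_c(\nu_c-1)=\nu-k$ splits in total.

(1) By Lems. 4.2 and 4.4, each rejected hypothesis causes $d$ splits. This bounds the EQs and shows that Blame costs at most $k(\nu-k)/d$ OQs.

In component $c$ the set $S$ only grows. So all hypotheses together require classifying at most $2\ell_c^{3d-2}\nu_c$ words, at $\nu_c$ OQs each. Trace is called fewer than $\nu_c$ times, which costs $O(\ell_c\nu_c^2)$ by Thm. 3.3. The rest of Refine costs $O(\nu_c(1+\log d))$. Both amounts are $O(\ell_c^{3d-2}\nu_c^2)$.

(2) The word passed to Trace satisfies $f_G(v)\ne f_c(v)$, so the call adds a sample or splits. Hence component $c$ receives at most $\tau_c+\nu_c-1$ calls, and Line 8 is executed at most $\tau+\nu-k$ times. Thm. 3.3 and Lem. 4.2 give the OQ bound, and the second EQ bound follows too.

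With full context analysis, an EQ is asked only when $H$ never gets stuck. The sample machine then already has a run on $v$. So Trace adds no sample and must split.

(3) The extra cost is given by Thm. 3.3. All leaves and samples are prefixes of words returned by Blame, so their length is at most $m$. Each new test suffix is $\varepsilon$ or an older suffix, preceded by at most $m+1$ letters. Thus all words have polynomial length, and every step takes polynomial time. ∎

Since $k\le n$ and $\tau\le\ell n$, the OQ bounds for $d=1$ and for sparse mode are at most $O(\ell n^2)$. So both bounds of [8] follow from Thm. 4.5.

Next we optimize $d$ in the worst case. For $\ell\ge2$ and $s\ge1$, let $\mathcal N(k,\ell,s)$ be the class of MMNs that never get stuck, have at most $k$ components, and satisfy $|I_c|\le\ell$ and $\sum_cn_c^2\le ks^2$. The last condition holds, for example, if every component has at most $s$ states. Put $\Lambda=\max\{1,\log_\ell(k/s)\}$.

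**Corollary 4.6.** *The class $\mathcal N(k,\ell,s)$ can be learned with $O(\ell ks^2+k^2s/\Lambda)$ OQs and at most $1+4ks/\Lambda$ EQs. With $O(ks\log m)$ further OQs, this can be done in polynomial time.*

*Proof.* The Cauchy–Schwarz inequality gives $\nu\le ks$. Apply Thm. 4.5(1) with $d=\lceil\Lambda/4\rceil$. The case $d=1$ is immediate. If $d\ge2$, then $d\le2\ell^{d-2}$ and $4d-4<\Lambda$, so
$$d\,\ell^{3d-2}\le2\ell^{4d-4}\le2k/s .$$
Therefore $\ell^{3d-2}ks^2\le2k^2s/d$, as required.

For polynomial time, use binary search and regard *every* word as live, treating $\bot$ as the output of an added sink. Then §3 and Lem. 4.4 hold with $n_c+1$ in place of $\nu_c$. Before building a hypothesis, split as long as $ga\not\approx_{2r}[ga]$ for some $g\in S$ and $a\in I_c$. Afterwards every run of the machine with transitions $g\xrightarrow{a}[ga]$ is a shadow. So this machine, which has $|S|$ states, computes the lookahead hypothesis. Finally, $\ell^{3d-2}\le\max\{\ell,k\}$, and each split increases word lengths by $O(m+d)$. ∎

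## 5 Lower Bounds

We allow randomized learners with unlimited time and arbitrary MMs as hypotheses. A learner has *budget* $(N_{\mathsf{OQ}},N_{\mathsf{EQ}})$ on a class if, for every target in it and every teacher, it succeeds with probability at least $3/4$ within $N_{\mathsf{OQ}}$ OQs and $N_{\mathsf{EQ}}$ hypotheses. Its final answer counts as one of the hypotheses.

**Hidden Items** All our bounds come from one lemma.

**Definition 5.1.** A random MMN on a fixed graph *hides $J$ items, with $h$ places and $b$ bits each*, if it is determined by *places* $z_1,\dots,z_J$ and *bits* $\beta\in\{0,1\}^{J\times b}$ with the following properties.

- **(H1)** $\beta$ is uniform and independent of $z$. Given all other places, $z_j$ is uniform on a set of at least $h$ values.
- **(H2)** Each component-level OQ either has a fixed answer or is a *probe* $(j,y)$. The answer to a probe is fixed if $z_j\ne y$, and is a function of the bits of item $j$ if $z_j=y$.
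- **(H3)** For each $(j,i)$ there is a system-level input $w_{j,i}$ after which the output is $\beta_{j,i}$. This word is fixed in advance, except that it may depend on $z_j$ when $b=1$.

**Lemma 5.2.** *For such a random MMN there is a teacher with the following property. A learner that uses at most $N_{\mathsf{OQ}}$ OQs and $N_{\mathsf{EQ}}$ hypotheses, and succeeds with probability at least $1/2$, has $N_{\mathsf{EQ}}\ge Jb/8$ or $N_{\mathsf{OQ}}\ge Jh/16$.*

*Proof.* The teacher discloses information piece by piece, so that all its answers are functions of what has been disclosed.

- On a probe $(j,y)$, it discloses whether $z_j=y$. If so (a *hit*), it discloses all bits of item $j$.
- On a hypothesis, it scans the undisclosed bits in a fixed order. It discloses each $\beta_{j,i}$, preceded by $z_j$ if $b=1$, until the hypothesis is wrong on $w_{j,i}$. It returns that word.

The learner cannot succeed unless all $Jb$ bits get disclosed, counting the scan for its final answer. Once this happens, we stop the analysis and let the teacher answer in any truthful way.

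Given the history, the undisclosed bits are uniform. So each step of a scan ends it with probability at least $1/2$, and scans disclose at most $2N_{\mathsf{EQ}}$ bits in expectation.

If item $j$ still has an undisclosed bit, the only condition that the history puts on $z_j$ is that its probes missed. Suppose there were fewer than $h/2$ of them. Conditioning also on the other places, (H1) shows that the next probe hits with probability at most $2/h$. At most $2N_{\mathsf{OQ}}/h$ items receive $h/2$ probes or more. So hits disclose at most $4bN_{\mathsf{OQ}}/h$ bits in expectation.

Markov's inequality now gives $\frac12\le\frac{2N_{\mathsf{EQ}}}{Jb}+\frac{4N_{\mathsf{OQ}}}{Jh}$. ∎

**Hard Networks** Let $\ell\ge4$ and $s\ge200\Lambda$. Let $K$ be the largest power of two with $2K-1\le k$, and let $\sigma=2^\eta$ be the largest power of two with $\sigma\le s/16$. Then $K>k/4$ and $\sigma>s/32$.

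Our networks have $K$ *acceptors*. Each reads its own system-level input over $A\cup\{\#\}$, where $|A|=\ell-1$ and $0,1\in A$. It outputs $1$ exactly when the word read so far lies in a certain finite set. A complete binary tree of $K-1$ two-state OR gates combines these outputs. Thus the system outputs their disjunction with a delay of $\log_2K$ ticks. We pad system-level inputs with $\#$ to allow for this delay.

For a parameter $D\ge0$, all accepted words have the form
$$x\,y\,\#^i\,a\,t\qquad(x,t\in\{0,1\}^\eta,\ \ y\in A^D,\ \ 0\le i\le D,\ \ a\in A).\tag{1}$$
No word has two prefixes of this form. Each acceptor will accept at most one $t$ for each $(x,y,i,a)$.

If the words of acceptor $c$ involve $N_c$ pairs $(x,y)$, it can be built with
$$n_c\le4\sigma+2DN_c\tag{2}$$
states. It needs $2\sigma-1$ states for the prefixes of $x$, and $2D$ states per pair for $y\#^i$. It also needs $2\sigma-1$ states for the part of $t$ that remains to be read, and a sink.

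**Results and Discussions** We address two research questions.

**RQ1:** Can either count in Cor. 4.6 be lowered?

**Theorem 5.3 (optimality).** *Let $\ell\ge4$ and $s\ge200\Lambda$, and let a learner have budget $(N_{\mathsf{OQ}},N_{\mathsf{EQ}})$ on $\mathcal N(k,\ell,s)$.*

1. *If $N_{\mathsf{EQ}}\le2^{-12}\ell ks$, then $N_{\mathsf{OQ}}=\Omega(\ell ks^2+k^2s/\Lambda)$.*
2. *If $N_{\mathsf{EQ}}\le2^{-12}ks/D$ for an integer $D$ with $1\le D\le s/32$, then $N_{\mathsf{OQ}}=\Omega(\ell^{D/2}ks^2)$.*

*Proof.* Cut the learner off when it exceeds its budget. Each random network below lies in the class with probability at least $3/4$. So the learner succeeds with probability at least $9/16$, and Lem. 5.2 applies. Note that
$$K\sigma(\ell-1)/16>2^{-12}\ell ks.\tag{3}$$

*Part 1, first term: hiding the targets of transitions.* Take $D=0$. The items are the triples $(c,x,a)$, with independent uniform places $t\in\{0,1\}^\eta$ and one bit each. Acceptor $c$ accepts $xat$ if $t$ is the place of this item and its bit is $1$.

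Property (H2) holds because a word has at most one prefix of the form (1). For (H3), feed $xat$ to $c$ and only $\#$ to the other acceptors. By (2) the network lies in the class. We have $J=K\sigma(\ell-1)$ and $h=\sigma$. By (3), $N_{\mathsf{OQ}}\ge Jh/16=\Omega(\ell ks^2)$.

*Part 1, second term: hiding the responsible component.* We may assume $k\ge\ell s$, since otherwise the first term dominates. Then $K>16\sigma$. Put
$$D=\lceil\log_{\ell-1}(K/\sigma)\rceil,\qquad \mu=\lfloor\sigma/D\rfloor.$$
From $K/\sigma<32k/s\le\ell^{3.5\Lambda}$ we get $1\le D\le6\Lambda\le\sigma$. Hence $\mu\ge\sigma/(2D)$.

Fix $K$ of the $\sigma(\ell-1)^D\ge K$ pairs $(x,y)$, and fix $\mu$ words $t$. The items are the resulting $J=K\mu$ triples $(x,y,t)$, and a place is an *acceptor*. Independently for each pair $(x,y)$, put its $\mu$ items at distinct acceptors chosen uniformly at random. Then (H1) holds with $h=K-\mu+1\ge K/2$.

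An item has one bit for each $(i,a)$, so $b=(D+1)(\ell-1)$. The acceptor holding the item accepts $xy\#^iat$ if this bit is $1$. A query to acceptor $c$ that begins with such a word is a probe of $(x,y,t)$ at $c$, which gives (H2). For (H3), feed the same word $xy\#^iat$ to *all* acceptors. This input does not depend on the place.

The number of pairs with an item at $c$ is binomial with mean $\mu\ge1$, so $\mathbb E[N_c^2]\le2\mu^2$. By (2),
$$\mathbb E[n_c^2]\le32\sigma^2+16D^2\mu^2\le48\sigma^2.$$
Including the gates, $\mathbb E[\sum_cn_c^2]\le52k\sigma^2<ks^2/4$. So the network lies in the class with probability at least $3/4$.

Finally $Jb\ge K\sigma(\ell-1)/2$. By (3),
$$N_{\mathsf{OQ}}\ge\frac{Jh}{16}\ge\frac{K^2\sigma}{64D}=\Omega(k^2s/\Lambda).$$

*Part 2: hiding paths.* Fix $\mu=\lfloor\sigma/D\rfloor$ words $x$. The items are the pairs $(c,x)$, with independent uniform places $(y,a,t)$ and one bit each. Acceptor $c$ accepts $xyat$ if this is the item's place and its bit is $1$. Properties (H1)–(H3) hold as for the first term, and $n_c\le6\sigma$ by (2).

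Here $J=K\mu>ks/(256D)$ and $h=\sigma(\ell-1)^{D+1}$. So $N_{\mathsf{EQ}}<J/8$, and therefore $N_{\mathsf{OQ}}\ge Jh/16$. The claim follows from $(\ell-1)^D\ge(3/2)^D\ell^{D/2}\ge D\,\ell^{D/2}$. ∎

Under the hypotheses of Thm. 5.3, the optimal number of OQs is therefore
$$\Theta(\ell ks^2+k^2s/\Lambda)$$
for every EQ budget between $5ks/\Lambda$ and $2^{-12}\ell ks$. This range is nonempty once $\ell\Lambda\ge2^{15}$. The second term is the cost of finding the component behind a counterexample.

Part 2 with $D=\lceil4\Lambda\rceil$ shows that the lower end of the range is right as well. Saving a sufficiently large constant factor in EQs multiplies the necessary OQs by $\Omega(\max\{\ell,k/s\})$.

**RQ2:** Can $\nu$ be replaced by the size $n^*$ of a smallest equivalent network on the same graph?

It cannot: $O(n^*)$ EQs and $\mathrm{poly}(\ell,n^*)$ OQs do not suffice.

**Proposition 5.4.** *For each $r\ge1$ there is a class of MMNs with $\ell=2^{r+1}$ and $n^*=O(r^2)$ on which every budget satisfies $N_{\mathsf{EQ}}\ge\ell/16$ or $N_{\mathsf{OQ}}\ge2^{r^2}/16$.*

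*Proof.* Each of $r$ three-state latches stores the first bit of its own system-level input and outputs it from then on. A lock reads the latch outputs $j\in\{0,1\}^r$ together with one further system-level bit. The lock's output is the system's output.

The items are the values $j$, with independent uniform places $z_j\in\{0,1\}^{r^2}$ and one bit $\beta_j$ each. The lock skips its first letter and reads $r^2$ more. It then outputs $1$ if these letters all carry the same $j$, their further bits spell $z_j$, and $\beta_j=1$. At all other times it outputs $0$. Lem. 5.2 applies with $J=2^r$, $h=2^{r^2}$ and $b=1$.

In the network, $j$ never changes after the first tick. So the lock can be replaced by a chain that compares the $i$-th bit with the $i$-th bit of $z_j$ for the current $j$, and checks $\beta_j$ in its last step. This gives an equivalent network with $r^2+3r+3$ states. ∎

## 6 Conclusions and Future Work

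Componentwise learning can be done at a cost that depends only on the live parts of the components. We also determined its worst-case query complexity up to constant factors, in the range stated after Thm. 5.3.

Three questions remain. Voting, and lookahead with $d\ge2$, use at least exponential time, and we do not know whether the bounds of Thm. 4.5(1) are attainable in polynomial time. It is open whether the term $k\tau$ of the sparse mode can be lowered to $k\nu$. Finally, our bounds count queries, and analogous bounds on the number of input steps would be useful for slow systems.

## A Omitted Proofs and Remarks

### A.1 The Voting Version of Locate (Proof of Lem. 3.2)

Let $u$ be the argument of Locate. Put $u_i=u_{[0,i)}$ and $g_i=G(u_i)$. Call position $i$ *bad* if $[u_i]\ne g_i$. Position $0$ is not bad, and position $|u|$ is.

It suffices to find a bad position $i$ such that $i-1$ is not bad. Indeed, let $u'a$ be the sample of the transition $g_{i-1}\xrightarrow{a}g_i$ taken by the run. The live words $u'$ and $u_{i-1}$ reach the same leaf, while $u'a$ and $u_{i-1}a$ do not. So $f(u'ae)\ne f(u_{i-1}ae)$ for some test suffix $e$, and we can split.

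**Advice** Number the leaves $1,2,\dots$ in order of creation. In a split, the old label keeps its number. An *advice* is a triple $(\alpha,\gamma,\pi)$ of finite lists of positive integers. It predicts a leaf for each $u_i$, without queries, as follows.

1. Replay all arguments of Locate so far, in order, each from an abstract state $1$. Build a transition table along the way. When a pair (state, letter) occurs for the first time, its target is the next unused entry of $\alpha$. This assigns an abstract state $q$ to $u_i$.
2. Predict the first number in the sequence $\gamma(q),\pi(\gamma(q)),\pi(\pi(\gamma(q))),\dots$ that is at most $|S|$.

If a step is undefined, the prediction is leaf $1$. We encode advice by binary strings in a self-delimiting way. Trailing bits are ignored, and malformed strings always predict leaf $1$.

Fix any finite initial part of the learner's run. Some advice predicts correctly throughout this part. To see this, number the live states, with the initial state first, and choose the lists as follows.

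- $\alpha$ lists the true targets of the transitions in order of first use. All arguments are live, so there are at most $\tau_c$ of them.
- $\gamma(q)$ is the leaf reached by state $q$ at the end of the part.
- $\pi(j)$ is the leaf from which leaf $j$ was split off, with $\pi(1)=1$.

A state enters leaf $j>1$ only when $j$ is created, and it comes from leaf $\pi(j)$. So Step 2 recovers its leaf at every earlier time.

This advice has at most $\tau_c+2\nu_c$ entries, each at most $\nu_c$. Locate is called only if $\nu_c\ge2$. Hence the advice has an encoding of every length $B\ge B^*$, where $B^*=O(\tau_c\log\nu_c)$.

**Rounds** Across all calls, the learner keeps a length $B$ and a pool $P\subseteq\{0,1\}^B$. Initially $B=1$ and the pool is full. Whenever the pool becomes empty, $B$ is doubled and the pool is refilled.

Let $t=|S|$, and note that $t\ge2$ during a call. Locate repeats the following round.

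1. Let $i$ be the least position below $|u|$ at which some leaf $g\ne g_i$ is predicted by at least $|P|/\sqrt t$ members of $P$. If there is none, put $i=|u|$ and go to Step 3.
2. Apply to $u_i$ the test at the lowest common ancestor of $g$ and $g_i$. If the outcome points toward $g_i$, then $[u_i]\ne g$. In that case delete the members predicting $g$ and end the round.
3. Now $i$ is bad, so $i\ge1$. Classify $u_{i-1}$. If $i-1$ is not bad, split and return. Otherwise keep only the members that predicted $[u_{i-1}]$ at position $i-1$.

**Cost** Only members that predicted wrongly are deleted. So, in the fixed part of the run, a pool with $B\ge B^*$ is never emptied. The lengths $B$ that are used therefore sum to less than $4B^*$.

Consider a round that neither returns nor empties the pool.

- If it ends in Step 2, it costs one OQ and lowers $\ln|P|$ by at least $1/\sqrt t$.
- If it ends in Step 3, it costs at most $t+1$ OQs. By the minimality of $i$, fewer than $|P|/\sqrt t$ members survive. So $\ln|P|$ drops by at least $\frac12\ln t$.

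In both cases the cost per unit decrease of $\ln|P|$ is $O(\nu_c/\log\nu_c)$. These rounds therefore cost $O(B^*\nu_c/\log\nu_c)=O(\tau_c\nu_c)$ in total.

Fewer than $\nu_c$ rounds return, and $O(\log B^*)=O(\tau_c)$ rounds empty the pool. Each of them costs $O(\nu_c)$.

The resulting bound $O(\tau_c\nu_c)$ holds for every finite initial part of the run. Every round is charged at least one query, so the bound also limits the number of rounds, and all calls terminate. ∎

### A.2 The Alphabet Parameter of the Baseline

No deterministic learner meets the bound of [8, Thm. 4.2] if $\ell$ is taken to be the size of the system-level input alphabet.

Feed a binary input into a shift register of $r$ two-state components. Let one further component read all $r$ cells. It waits for $r$ ticks and then, on reading $x\in\{0,1\}^r$, moves to a sink with output $\varphi(x)$. Here $\varphi$ is an arbitrary Boolean function, and this component provides the system's output.

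The network has two system-level letters and $n=3r+3$ states. An OQ reveals at most one value of $\varphi$. As long as some value is unrevealed, an adversary can fix it against the current hypothesis and return a counterexample of length $r+1$. So at least $2^r$ queries are needed, whereas the literal bound is polynomial in $r$.
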